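# HOW MUCH CAN REGULARIZED TOTAL LEAST SQUARES GAIN OVER TIKHONOV REGULARIZATION?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized total least squares (R-TLS) reproduces Tikhonov regularization when the regularization matrix $L$ is the identity, and it can do better for other $L$. We ask how the gain depends on $L$. We assume independent Gaussian errors of equal variance, comparable numbers of equations and unknowns, and an exact matrix that shares its right singular vectors with $L$. We prove a lower bound on the error that holds for all values of the regularization parameter at once. It matches our upper bound whenever slow growth of the singular values of $L$ is the limiting factor. In particular, let the singular values of the exact matrix and of $L$ behave like $i^{-t}$ and $i^{s}$, with $0<s\le t$, $s+t>1/2$, and $s\ne1/4$, and let the number $n$ of unknowns grow at a fixed noise level. If $s<\sqrt{t^2+t}-t$, then the worst-case error of the best R-TLS solution has exact order $n^{-s^2/(2t+s)}$. Tikhonov's method does not converge, while total least squares on a coarser space converges faster than R-TLS. For larger $s$, R-TLS attains this faster rate.

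**Key words.** total least squares, discrete ill-posed problems, regularization, random perturbations, convergence rates

**AMS subject classifications.** 65F20, 65F22, 65J20

**1. Introduction.** This paper concerns the accuracy that can be reached for an ill-conditioned system $Ax\approx b$ when both the $m\times n$ matrix $A$, $m\ge n$, and the vector $b$ are noisy. Tikhonov regularization solves

$$\min\|Ax-b\|^2\qquad\text{subject to}\qquad\|Lx\|\le\delta.\tag{1}$$

The R-TLS method of Golub, Hansen, and O'Leary [8] seeks the smallest correction of $(A,b)$, in the Frobenius norm, for which the system has a solution with $\|Lx\|\le\delta$. Elimination of the correction gives

$$\min\frac{\|Ax-b\|^2}{1+\|x\|^2}\qquad\text{subject to}\qquad\|Lx\|\le\delta.\tag{2}$$

By [8, Theorem 2.1], the solutions satisfy

$$(A^TA+\lambda_II+\lambda_LL^TL)\,x=A^Tb,\qquad\lambda_I=-\frac{\|Ax-b\|^2}{1+\|x\|^2}.\tag{3}$$

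Two findings of [8] stand side by side. For $L=I$, and $\delta$ below the norm of the least squares solution, (1) and (2) have the same solution. For a first-derivative matrix $L$ and large noise, an experiment shows (2) to be clearly better. What happens between these cases? Which property of $L$ governs the gain, and can a good choice of $\delta$ make up for a weak $L$?

We study these questions in the model

$$A=A_0+\sigma E,\qquad b=A_0x^*+\sigma e,\qquad\varepsilon=\sigma\sqrt m,\tag{4}$$

where $E$ and $e$ have independent standard normal entries. The *noise level* $\varepsilon$ is, up to a constant factor, the typical size of $\|A-A_0\|$. Let $\alpha_1\ge\dots\ge\alpha_n$ be the singular values of $A_0$, and let $\ell_1\le\dots\le\ell_n$ be those of $L$, including zeros.

Suppose that $m$ is comparable with $n$ and that $A_0$ and $L$ have the same right singular vectors. Under the size conditions of Theorem 2.2, Tikhonov's method loses the $k$th component of the solution when $\alpha_k^2\ll\varepsilon^2$. The R-TLS method loses it, for every $\delta$, when

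$$\alpha_k^2\ll\varepsilon^2\,\ell_k/\ell_n.$$

Thus the gain is limited by a condition number of $L$. For singular values that follow power laws, we show that this limit and a companion limit determine the exact order of the error whenever they prevent R-TLS from matching total least squares (TLS) on a coarser space.

The deterministic error bounds of Lu, Pereverzev, and Tautenhahn [14], [17] are order optimal for worst-case perturbations, and they do not separate the two methods. For random errors and fixed $n$, the consistency of TLS is classical [7], [15]. Estimators for noisy operators are analyzed in [4], [6], [11], [16], and Tikhonov's method with a noisy matrix in [10]. The estimators of [6], [11] also project the equations onto a known basis, which neither (1) nor (2) does.

The closest relatives of our lower bound are the results of Birgé and Massart [2] and Chatterjee [5], who show that minimizing a residual over a large fixed set can be suboptimal. Here the set varies with $\delta$, which may even be chosen with knowledge of $x^*$. We know of no earlier lower bound for the whole R-TLS path, and of no earlier exact rate that exhibits the dependence on $L$.

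Section 2 contains the two bounds and the resulting rates. Section 3 comments on computation, and section 4 works out the case of gradient regularization.

**2. The error along the regularization path.** Unmarked norms are 2-norms, and $\|w\|_T^2=w^TTw$. We use three standard facts about an $m\times n$ standard normal matrix $G$. By [9, Proposition 10.1] and [13, Theorem 4], for fixed $S_1,S_2$ and symmetric $S$,

$$\begin{aligned}\mathbb E\|S_1GS_2\|&\le\|S_1\|\,\|S_2\|_F+\|S_1\|_F\|S_2\|,\\ \mathbb E\|S(G^TG-mI)S\|&\le C\big(\sqrt m\,\|S\|\,\|S\|_F+\|S\|_F^2\big),\end{aligned}\tag{5}$$

where $C$ is an absolute constant. Moreover, an $a$-Lipschitz function of $G$ deviates from its mean by more than $au$ with probability at most $2e^{-u^2/2}$ [3, Theorem 5.6].

**2.1. An upper bound.** As proposed in [8, section 3], we fix $\lambda_L=\lambda\ge0$ and take the solution of (3) with the smallest $|\lambda_I|$. In this subsection $A_0$ and $L$ are arbitrary. We also allow a fixed discretization error $y$, so that $b=A_0x^*+y+\sigma e$.

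Assume that $T=A_0^TA_0+\lambda L^TL$ is positive definite, let $\tau$ be its smallest eigenvalue, and define

$$q=1+\operatorname{tr}(T^{-1}A_0^TA_0),\qquad\Lambda=\lambda\|Lx^*\|^2+\|y\|^2+\sigma^2q,\qquad\Gamma=\Lambda+\sigma^2\varepsilon^2\operatorname{tr}T^{-1}.$$

THEOREM 2.1. *There are absolute constants $c,C>0$ with the following property. If $\|x^*\|\le1$ and $\Gamma\le c\tau$, then with probability at least $3/4$ the above rule produces a global solution $x$ of* (2), *with $\delta=\|Lx\|$, and*

$$\|x-x^*\|^2\le C\Big(\frac\Lambda\tau+\sigma^2\varepsilon^2\operatorname{tr}T^{-2}+\frac{\Gamma^2}\tau\|x^*\|_{T^{-1}}^2\Big).\tag{6}$$

*Proof.* In this proof $\lesssim$ hides absolute constants. Put $V=\Gamma/\tau\le c$ and

$$\beta^2=1+\|x^*\|^2,\qquad\eta=e-Ex^*,\qquad\nu^*=\sigma^2\|\eta\|^2/\beta^2,$$

$$F=E+\beta^{-2}\eta x^{*T},\qquad\tilde A=A_0+\sigma F,\qquad g=\sigma\tilde A^T\eta=\sigma A^T\eta+\nu^*x^*.$$

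The rows of $F$ are independent and normal, with covariance $I-\beta^{-2}x^*x^{*T}$, and they are uncorrelated with $\eta$. Hence $\tilde A$ and $\eta$ are independent. This device is familiar from instrumental variable regression [12].

Since $1/\tau\le\operatorname{tr}T^{-1}\le m/\tau$, we have $\sigma^2\operatorname{tr}T^{-1}\le V^{1/2}$ and $\sigma^2\sqrt m\le V^{1/2}\tau$. Let

$$\Delta=T^{-1/2}(A^TA-A_0^TA_0-\varepsilon^2I)T^{-1/2}.$$

By (5), direct computation of second moments, and Markov's inequality, the following bounds hold together with probability at least $7/8$:

$$\begin{gathered}\|\Delta\|\lesssim V^{1/4},\qquad|\nu^*-\varepsilon^2|\lesssim V^{1/2}\tau,\qquad\|F\|\lesssim\sqrt m,\\ \|g\|_{T^{-1}}^2\lesssim\Gamma,\qquad\|A^Ty\|_{T^{-1}}\lesssim\|y\|,\qquad\sigma|y^T\eta|\lesssim\Lambda.\end{gathered}\tag{7}$$

Let $\vartheta\le1/4$ be a small absolute constant, to be fixed below. If $c$ is small enough, then $A^TA-\nu^*I-A_0^TA_0$ lies between $-\vartheta T$ and $\vartheta T$.

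We first locate $\lambda_I$. For $\nu=\nu^*-\gamma$ with $\gamma\ge-\vartheta\tau$, we have

$$K=A^TA-\nu I+\lambda L^TL\succeq\tfrac12(T+\gamma_+I).$$

Put $x=K^{-1}A^Tb$, $z=x-x^*$, and $p=A^Ty-\lambda L^TLx^*$. Then $\|p\|_{T^{-1}}^2\lesssim\Lambda$ and

$$Kz=g+p-\gamma x^*.\tag{8}$$

It follows that

$$\|z\|_T^2\le2z^TKz\lesssim\Gamma+\gamma^2x^{*T}(T+\gamma_+I)^{-1}x^*.$$

The last term is at most $\gamma$ when $\gamma\ge0$, and at most $\vartheta|\gamma|$ when $\gamma<0$.

The second equation in (3), with $\lambda_I=-\nu$, says that $\varphi=\|Ax-b\|^2-\nu(1+\|x\|^2)$ vanishes. Expansion gives

$$\varphi=\gamma(1+\|x\|^2)+z^T(A^TA-\nu^*I)z-2z^T(g+A^Ty)+\|y\|^2+2\sigma y^T\eta.$$

Consequently,

$$\begin{aligned}\varphi&\ge\gamma-2\vartheta\|z\|_T^2-O(\Gamma/\vartheta)&&\text{for }\gamma\ge0,\\ \varphi&\le\gamma+3\|z\|_T^2+O(\Gamma)&&\text{for }\gamma<0.\end{aligned}$$

Fix $\vartheta$ so small that in both lines the term with $\|z\|_T^2$ is at most $|\gamma|/2+O(\Gamma)$ in modulus. Then there is an absolute constant $C_1$ such that $\varphi>0$ for $\gamma\ge C_1\Gamma$ and $\varphi<0$ for $-\vartheta\tau\le\gamma\le-C_1\Gamma$. The latter range is nonempty for small $c$. Hence the smallest root $\nu$ exists, and at this root

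$$|\gamma|\lesssim\Gamma,\qquad\|z\|_T^2\lesssim\Gamma.$$

The corresponding $x$ minimizes the convex function $\|Aw-b\|^2-\nu(1+\|w\|^2)+\lambda\|Lw\|^2$, and the minimum is $\lambda\|Lx\|^2$. Thus $\|Aw-b\|^2\ge\nu(1+\|w\|^2)$ whenever $\|Lw\|\le\|Lx\|$, so $x$ solves (2). This certificate is standard; cf. [1].

To estimate $\|z\|$, we replace $K$ by a matrix that does not involve $\eta$. Define

$$\tilde K(\nu)=\tilde A^T\tilde A+\varepsilon^2\beta^{-2}x^*x^{*T}+\lambda L^TL-\nu I.$$

Then

$$\tilde K(\nu)-K=\beta^{-2}\big(gx^{*T}+x^*g^T+(\varepsilon^2-\nu^*)x^*x^{*T}\big).\tag{9}$$

Put $\bar K=\tilde K(\varepsilon^2+\tau/4)$. For small $c$, (7) and (9) give $\tilde K(\nu)\succeq\bar K\succeq T/2$. Since the first two matrices commute,

$$\|\tilde K(\nu)^{-1}w\|\le\|\bar K^{-1}w\|\le2\tau^{-1/2}\|w\|_{T^{-1}}\qquad\text{for all }w.$$

Insert (9) into (8) and solve for $z$. The terms containing the factor $x^{*T}z$ contribute $O(V^{1/2})\|z\|$ and can be moved to the left. Using $|\gamma|+|g^Tz|\lesssim\Gamma$, we obtain

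$$\|z\|\lesssim\|\bar K^{-1}g\|+\tau^{-1/2}\big(\Lambda^{1/2}+\Gamma\|x^*\|_{T^{-1}}\big).$$

The conditions $\bar K\succeq T/2$ and $\|F\|\lesssim\sqrt m$ depend only on $\tilde A$. When they hold,

$$\mathbb E\big[\|\bar K^{-1}g\|^2\mid\tilde A\big]=\sigma^2\beta^2\|\bar K^{-1}\tilde A^T\|_F^2\lesssim\sigma^2\big(q/\tau+\varepsilon^2\operatorname{tr}T^{-2}\big).$$

Here we used $\|\bar K^{-1}A_0^T\|_F^2\le4q/\tau$ and $\|\bar K^{-1}\|_F\le2\|T^{-1}\|_F$. A last application of Markov's inequality, at level $1/8$, proves (6). □

The first two terms in (6) are of the usual bias and variance type. The third comes from $\lambda_I$. The noise adds about $\varepsilon^2I$ to $A^TA$, and $\lambda_I$ removes this shift only up to an error that involves $\sigma^2\varepsilon^2\operatorname{tr}T^{-1}$. This quantity grows as $\lambda_L$ is reduced. The next theorem shows that the conflict is real.

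**2.2. A lower bound for every parameter value.** From now on $y=0$, and we assume that there is an orthonormal basis $v_1,\dots,v_n$ with

$$A_0^TA_0v_i=\alpha_i^2v_i,\qquad L^TLv_i=\ell_i^2v_i.\tag{10}$$

THEOREM 2.2. *For each $\kappa\ge1$ there are constants $c,C>0$ with the following property. Assume* (10), *$n\ge C$, $m\le\kappa n$, and $\alpha_{\lceil cn\rceil}\le c\varepsilon$. Let $x^*=\rho v_k$, where $k\le n/2$, $0<\rho\le c$, and $\chi=\ell_k/\ell_n\ge n^{-\kappa}$. Define $\theta$ by the following chart.*

| Method | $\theta$ |
|---|---|
| Tikhonov (1) | $\max\{1,\ \chi^2/\rho\}$ |
| R-TLS (2) | $\max\{\chi,\ \chi^2/\rho\}$ |

*If*

$$\alpha_k^2\le c\,\theta\varepsilon^2\qquad\text{and}\qquad\rho^2\theta\ge C\sqrt{(\log n)/n},\tag{11}$$

*then with probability at least $3/4$ every solution $x$ of the method, for every $\delta\ge0$, satisfies $\|x-x^*\|>\rho/2$.*

*Proof.* We show that any feasible point near $x^*$ is beaten by a feasible point whose $k$th component is zero. The comparison uses concentration of optimal values, in the spirit of [5]. Implied constants depend only on $\kappa$. We choose $c$ small and then $C$ large.

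By orthogonal invariance we may take $A_0$ and $L$ to be diagonal. Delete row $k$ and column $k$ of $A$ and $E$ to obtain $A'$ and $E'$, and define $L'$ likewise. Outside row $k$, the $k$th column of $A$ and the vector $b$ are $\sigma f'$ and $\sigma e'$. Here $f'$ and $e'$ are independent standard normal vectors, independent of $A'$.

Let $J=\{i:i>n/2\}$, and let $P$ project onto the rows with index less than $\lceil cn\rceil$. With probability tending to one,

$$\begin{gathered}\|E'\|\le3\sqrt m,\qquad\|e'\|,\|f'\|\le2\sqrt m,\qquad\|E_J'^Te'\|\ge\tfrac12\sqrt{mn},\\ \|Pe'\|^2\le2cn,\qquad\|(I-P)e'\|\ge\tfrac34\sqrt m,\end{gathered}$$

where the subscript $J$ selects columns. In particular, $\|A'_J\|\le4\varepsilon$ and $\|(I-P)A'\|\le4\varepsilon$.

Define

$$\psi(h,\eta)=\frac{\|A'h-\sigma\eta\|^2}{1+\|h\|^2}$$

for R-TLS, and omit the denominator for Tikhonov's method. For $0\le j\le\lceil16/\chi^2\rceil$, put $B_j^2=j\rho^2\ell_k^2/16$ and

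$$\Psi_j(\eta)=\min\{\psi(h,\eta):\ \|h\|\le\rho,\ \|L'h\|\le B_j\}.$$

*Step 1: rotation of the noise.* For every $\xi$, the vector $\eta_\xi=(e'-\xi f')/\sqrt{1+\xi^2}$ is standard normal and independent of $A'$. The function $\Psi_j^{1/2}$ is $\sigma$-Lipschitz. Condition on $A'$ and apply Gaussian concentration for all $j$ and all multiples $\xi$ of $1/n$ in $[0,1]$. There are only polynomially many such pairs, and $\|\eta_\xi-\eta_{\xi'}\|\le4\sqrt m\,|\xi-\xi'|$. Hence, with probability tending to one,

$$|\Psi_j(\eta_\xi)^{1/2}-\Psi_j(e')^{1/2}|\lesssim\sigma\sqrt{\log n}$$

for all $j$ and all $\xi\in[0,1]$. Since $\Psi_j(e')\le4\varepsilon^2$, this gives

$$\Psi_j(\eta_\xi)\ge\Psi_j(e')-O(\omega),\qquad\omega=\varepsilon^2\sqrt{(\log n)/n}.\tag{12}$$

*Step 2: a direction of descent.* Let $h=h_j$ attain $\Psi_j(e')$, and let $R=A'h-\sigma e'$. Comparison with $h=0$ gives $\|R\|^2\le(1+\rho^2)\sigma^2\|e'\|^2$. On the other hand,

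$$\|(I-P)R\|\ge\sigma\|(I-P)e'\|-4\varepsilon\rho\ge\varepsilon/2.\tag{13}$$

Subtracting the square of the first inequality in (13), we find

$$\|PR\|^2\le\sigma^2\|Pe'\|^2+O(\varepsilon^2\rho)\lesssim c\,\varepsilon^2.$$

Therefore $\|A'h\|\le\|PR\|+\sigma\|Pe'\|+4\varepsilon\rho\lesssim\sqrt c\,\varepsilon$.

Let $w=A'^TR-\Psi_j(e')h$ for R-TLS, and $w=A'^TR$ for Tikhonov's method. In both cases the components of $w$ in $J$ satisfy

$$\|w_J+\sigma^2E_J'^Te'\|\lesssim\sqrt c\,\varepsilon^2,$$

so that $\|w_J\|\ge\varepsilon^2/(4\sqrt\kappa)$ for small $c$. For $0\le r\le\rho$, let $u$ be supported on $J$ with $u_J=-rw_J/\|w_J\|$. For R-TLS,

$$(1+\|h+u\|^2)\big(\psi(h+u,e')-\psi(h,e')\big)=2u^Tw+\|A'u\|^2-\Psi_j(e')r^2.$$

For Tikhonov's method the same identity holds without the factor on the left and without the last term. As $\|A'u\|\le4\varepsilon r$, both identities yield

$$\psi(h+u,e')\le\Psi_j(e')-\varepsilon^2r/(8\sqrt\kappa).\tag{14}$$

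We take $r=\rho^2\theta/32$, except that $r=0$ for Tikhonov's method with $\theta=1$. Let $\hat x_j$ be the vector $h_j+u$ with a zero inserted in position $k$. It depends only on $A'$ and $e'$, and it has norm at most one. Thus, with probability tending to one, the $k$th component of $A\hat x_j-b$ has square at most $2\alpha_k^2\rho^2+O(\sigma^2\log n)$ for all $j$. The objective at $\hat x_j$ is then at most

$$\Psi_j(e')-\varepsilon^2r/(8\sqrt\kappa)+2\alpha_k^2\rho^2+O(\omega).\tag{15}$$

*Step 3: comparison.* Suppose that $\|Lx\|\le\delta$ and $\|x-x^*\|\le\rho/2$. Let $\xi$ be the $k$th component of $x$, so that $\rho/2\le\xi\le3\rho/2$. Write the remaining components as $\sqrt{1+\xi^2}\,h$, and put $B=\|L'h\|$. Then $\|h\|\le\rho$, $B\le\ell_n\rho$, and

$$\delta^2\ge B^2+\xi^2(B^2+\ell_k^2).$$

Let $j$ be the smallest index with $B_j\ge B$. Since $B_j^2\le B^2+\rho^2\ell_k^2/16$, we obtain

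$$\delta^2-B_j^2\ge\rho^2(B_j^2+\ell_k^2)/8.\tag{16}$$

We claim that $\hat x_j$ is feasible. Indeed,

$$\|L\hat x_j\|^2-B_j^2\le2r\min\{\ell_nB_j,\ \ell_n^2\rho\}+\ell_n^2r^2.$$

If $r=\rho^2\chi/32$, the first term is at most $\rho^2\ell_kB_j/16\le\rho^2(B_j^2+\ell_k^2)/32$. If $r=\rho\chi^2/32$, it is at most $\rho^2\ell_k^2/16$. In both cases the second term is at most $\rho^2\ell_k^2/1024$. The claim follows from (16), also when $r=0$.

Now drop row $k$ from the residual at $x$. The R-TLS objective at $x$ is at least $\psi(h,\eta_\xi)\ge\Psi_j(\eta_\xi)$. The Tikhonov objective is at least $(1+\xi^2)\Psi_j(\eta_\xi)$, and in that case $\Psi_j(e')\ge\varepsilon^2/4$ by (13). Together with (12) and (15), this shows in all cases that the objective at $x$ exceeds the objective at $\hat x_j$ by at least

$$c_1\varepsilon^2\rho^2\theta-2\alpha_k^2\rho^2-O(\omega),$$

where $c_1>0$ depends only on $\kappa$. By (11) this is positive, so $x$ is not a solution. □

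For $L=I$ we have $\chi=1$, and the two rows of the chart agree, in accordance with [8, Theorem 2.2]. The factor $\chi$ comes from the arithmetic–geometric mean inequality in Step 3. For small $\delta$, it pays to spend the bound on fitting noise instead of on the $k$th component. For large $\delta$, removing that component makes the noise already fitted count for more in the quotient (2). The two effects cannot both be made small.

**2.3. Convergence rates.** In addition to (10) and $n\le m\le\kappa n$, assume

$$\kappa^{-1}i^{-t}\le\alpha_i\le\kappa i^{-t},\qquad\ell_i\le\kappa i^s,\qquad\ell_i\ge\kappa^{-1}i^s\ \text{ for }i>\kappa,\tag{17}$$

where $0<s\le t$, $s+t>1/2$, and $s\ne1/4$. We may assume $\kappa\ge s+1$. Implied constants now depend on $s,t,\kappa$.

The *error* $\mathcal E$ of a method is the infimum of all $r$ with the following property. For every $x^*$ with $\|x^*\|\le1$ and $\|Lx^*\|\le1$, with probability at least $3/4$, some value of the parameter gives a solution within distance $r$ of $x^*$.

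As a benchmark we use *coarse TLS*, that is, ordinary TLS with $x$ restricted to the span of $v_1,\dots,v_k$. Define $k_1,\dots,k_4$ by

$$k_1^{2t+s}=\frac{n^s}{\varepsilon^2},\qquad k_2^{2t+3s}=\frac{n^{2s}}{\varepsilon^2},\qquad k_3^{2t+s+1/2}=\frac{n^{1/2}}{\varepsilon^2},\qquad k_4^{2t+2s+1}=\frac n{\varepsilon^2},$$

and put $k_L=\min\{k_1,k_2\}$ and $k_*=\min\{k_3,k_4\}$.

THEOREM 2.3. *Under these assumptions, there is a constant $C$ such that the following chart holds for $n\ge C$ and $Cn^{-t}\le\varepsilon\le1$.*

| Case | R-TLS | Coarse TLS | Tikhonov |
|---|---|---|---|
| $k_L\le k_*$ | $\mathcal E\asymp k_L^{-s}$ | $\mathcal E\lesssim k_*^{-s}$ | $\mathcal E\gtrsim\max\{\varepsilon^{s/t},k_2^{-s}\}$ |
| $k_L>k_*$ | $\mathcal E\lesssim k_*^{-s}$ | $\mathcal E\lesssim k_*^{-s}$ | |

*The upper bounds are attained with parameters that depend neither on $x^*$ nor on the noise realization.*

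*Proof.* Each $k_j$ is at least a positive power of $n$. Also $k_1\le C^{-2/(2t+s)}n$, and $k_2,k_4<n$.

For the upper bound on R-TLS, take $k=\lfloor a\min\{k_L,k_*\}\rfloor$ with a small constant $a$, and let $\lambda=k^{-2t-2s}$. The eigenvalues of $T$ have order $k^{-2t}\max\{(k/i)^{2t},(i/k)^{2s}\}$. Hence $\tau\asymp k^{-2t}$, $q\lesssim k$, and

$$\operatorname{tr}T^{-1}\lesssim k^{2t}\big(k\log n+n(k/n)^{2s}\big),\qquad\operatorname{tr}T^{-2}\lesssim k^{4t}\big(k+n(k/n)^{4s}\big).$$

Since $\sum_ii^{2s}(v_i^Tx^*)^2\lesssim1$ and $s\le t$, we also have $\|x^*\|_{T^{-1}}^2\lesssim k^{2t-2s}$. With $\sigma^2\asymp\varepsilon^2/n$, these estimates give

$$\begin{aligned}\Lambda/\tau&\lesssim k^{-2s}\big(1+(k/k_4)^{2t+2s+1}\big),\\ (\Gamma-\Lambda)/\tau&\lesssim k^{-2s}(k/k_3)^{4t+2s+1}\log n+(k/k_1)^{4t+2s},\\ \sigma^2\varepsilon^2\operatorname{tr}T^{-2}&\lesssim k^{-2s}\big((k/k_3)^{4t+2s+1}+(k/k_2)^{4t+6s}\big).\end{aligned}$$

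For small $a$ and large $n$, Theorem 2.1 applies, and each term in (6) is $O(k^{-2s})$.

For coarse TLS, take $k=\lfloor k_*\rfloor$ and apply Theorem 2.1 to the $m\times k$ matrix $A(v_1,\dots,v_k)$ with $\lambda=0$. The discarded part of $x^*$ has norm $O(k^{-s})$, and it produces a vector $y$ with $\|y\|\lesssim k^{-t-s}$. Now

$$\tau\asymp k^{-2t},\qquad q=k+1,\qquad\operatorname{tr}T^{-1}\le k/\tau,\qquad\operatorname{tr}T^{-2}\le k/\tau^2.$$

Thus $\Gamma/\tau\lesssim k^{-2s}$, and (6) is again $O(k^{-2s})$.

Now suppose that $k_L\le k_*$. We first show that

$$(k_Ln)^{-s}\ge n^{-\zeta}\qquad\text{for some }\zeta=\zeta(s)<1/2.\tag{18}$$

For $s<1/4$, take $\zeta=2s$. For $s>1/4$, the inequality $k_2<n$ implies $k_3<k_2$. Hence $k_L=k_1\le k_3$, which is equivalent to $k_1\le n^{1-2s}$. This forces $s<1/2$, and we can take $\zeta=2s(1-s)$.

We apply Theorem 2.2, with its constant $c$, to $\rho=ck^{-s}/\kappa$. With a large constant $M$, we choose

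$$k=\lceil Mk_L\rceil\ \text{ for R-TLS},\qquad k=\lceil M\min\{\varepsilon^{-1/t},k_2\}\rceil\ \text{ for Tikhonov's method}.$$

The second index is no larger than the first, because $\varepsilon^{-1/t}\le k_1$. We have $\|Lx^*\|\le1$, $\chi\asymp(k/n)^s$, and $\chi^2/\rho\asymp k^s(k/n)^{2s}$.

For both methods, $\alpha_k^2/(\theta\varepsilon^2)\lesssim M^{-2t}$, which gives the first condition in (11). The second follows from (18), since $\rho^2\theta\ge\rho^2\chi\asymp(kn)^{-s}$. The remaining hypotheses hold when $C$ is large. Hence $\mathcal E\ge\rho/2$. □

The result is simplest when the mesh is refined and the noise level does not decrease.

COROLLARY 2.4. *Under the same assumptions, fix $\varepsilon\in(0,1]$ and let $n\to\infty$. With $s_c=\sqrt{t^2+t}-t$, and with constants that may also depend on $\varepsilon$, the errors are as follows.*

| Case | R-TLS | Coarse TLS | Tikhonov |
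|---|---|---|---|
| $s<s_c$ | $\asymp n^{-s^2/(2t+s)}$ | $\lesssim n^{-s/(4t+2s+1)}$ | $\gtrsim1$ |
| $s\ge s_c$ | $\lesssim n^{-s/(4t+2s+1)}$ | $\lesssim n^{-s/(4t+2s+1)}$ | $\gtrsim1$ |

*In the first row, R-TLS is less accurate than coarse TLS by a positive power of $n$.*

*Proof.* For large $n$ we have $k_L=k_1\asymp n^{s/(2t+s)}$ and $k_*=k_3\asymp n^{1/(4t+2s+1)}$. The first exponent is the smaller one exactly when $s^2+2st<t$, that is, when $s<s_c$. For the last column, apply Theorem 2.2 with $k$ and $\rho$ independent of $n$. □

Thus even a slow power growth of $\ell_i$ suffices for R-TLS to converge where Tikhonov's method does not. As $s\to0$, however, the R-TLS exponent vanishes quadratically, while that of coarse TLS vanishes only linearly.

**3. Computational aspects.** The upper bound is attained by the parametrization of [8]. For the chosen $\lambda_L$, one finds the first zero of a scalar function of $\nu=-\lambda_I$. On the event used in Theorem 2.1, the matrix in (3) is positive definite up to that zero, so Cholesky factorization or conjugate gradients can be used.

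When $k_L\ll k_*$, no rule for choosing $\delta$ can reach the order $k_*^{-s}$, because Theorem 2.2 covers the entire path. The remedy in Theorem 2.3 is to keep all equations and reduce the number of unknowns. After the change of basis, this requires only the singular value decomposition of a matrix with $\lfloor k_*\rfloor+1$ columns.

Our parameter choices use $\varepsilon$, $s$, and $t$. We do not address their estimation from the data.

**4. An example.** Consider a grid with $N$ points in each of $d$ directions, so that $m=n=N^d$. Let $L$ be $N$ times the matrix of all first differences, and let $A_0=(I+L^TL)^{-p/2}$, a smoothing operator of order $p\ge1$. The eigenvalues of $L^TL$ are

$$4N^2\sum_{r=1}^d\sin^2\frac{\pi j_r}{2N},\qquad j\in\{0,\dots,N-1\}^d.$$

They lie between $4\|j\|^2$ and $\pi^2\|j\|^2$, so (10) and (17) hold with $s=1/d$ and $t=p/d$. The conditions on $s$ and $t$ become $d<2p+2$ and $d\ne4$.

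At a fixed noise level, coarse TLS has error $O(N^{-d/(4p+2+d)})$. The R-TLS method attains this bound for $d\le2+1/p$. In higher dimensions its error has exact order $N^{-1/(2p+1)}$, an exponent that no longer improves with $d$. Table 1 lists the case $p=4$.

TABLE 1. *Orders of the error given by Corollary 2.4 for gradient regularization with $p=4$.*

| $d$ | Tikhonov | R-TLS | Coarse TLS |
|---|---|---|---|
| 1 | $\gtrsim1$ | $\lesssim N^{-1/19}$ | $\lesssim N^{-1/19}$ |
| 2 | $\gtrsim1$ | $\lesssim N^{-1/10}$ | $\lesssim N^{-1/10}$ |
| 3 | $\gtrsim1$ | $\asymp N^{-1/9}$ | $\lesssim N^{-1/7}$ |
| 6 | $\gtrsim1$ | $\asymp N^{-1/9}$ | $\lesssim N^{-1/4}$ |

These are asymptotic statements, not computed results, and in three dimensions the gap opens slowly.

**Conclusion.** For Gaussian noise, $m$ comparable with $n$, and common right singular vectors, the coincidence of R-TLS and Tikhonov regularization at $L=I$ is the endpoint of a quantitative law. Under the conditions of Theorem 2.2, R-TLS can lower the threshold $\varepsilon^2$ for recovering the $k$th component by at most the factor $\ell_k/\ell_n$, whatever the value of $\delta$. For power laws, Theorem 2.3 gives the exact order of the R-TLS error whenever $k_L\le k_*$. We have not proved a matching lower bound for $k_L>k_*$, nor a lower bound without assumption (10).
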